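# Which Families of Product Distributions Reveal a Relevant Variable?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boolean function is *correlation immune* for a product distribution if no single input is correlated with its output. Hellerstein, Rosell, Bach, Ray and Page (2008) showed that when some variables have bias $p$ and the others have bias $1-p$, no non-constant function is correlation immune for every $p$. We determine exactly how far this theorem extends when the variables come in finitely many types.

Suppose there are $d$ types, and the vector of their biases may be chosen from a set $V\subseteq(0,1)^d$. We prove that the theorem holds for $V$ if and only if some connected component of the Zariski closure of $V$ over $\mathbb Q$ satisfies two conditions: all its Galois conjugates meet the unit cube, and it has integral points at every prime. For every other $V$ we construct non-constant functions on $O(k)$ variables that are correlation immune of order $k$ for all of $V$ at once. One such family has biases $p$ and $1-p+\varepsilon$, for any rational $\varepsilon$ with $0<|\varepsilon|<1$.

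For a fixed, algebraically parametrized family, this gives a dichotomy. Suppose each type contains a constant fraction of the $n$ variables, and at most $r\le n^{1/3}$ variables are relevant. Then either gain estimates find a relevant variable from $2^{O(r)}\log n$ examples, or every statistical query algorithm has complexity $n^{\Omega(r)}$.

## 1. Introduction

Greedy decision tree learners look for a variable that has *gain*, that is, a variable correlated with the label. Under the uniform distribution a non-constant function may have no such variable, parity being the usual example. One remedy is to change the distribution.

Hellerstein et al. (2008, Theorem 8.1) justified this remedy with the following result, which we call the *skewing theorem*. Divide the variables into two groups in any way. Set each variable to 1 independently, with probability $p$ in the first group and $1-p$ in the second. Then every non-constant Boolean function has a variable with non-zero gain for almost every $p$. The same authors introduced the Product Distribution Choice (PDC) model, in which the learner selects the product distributions that generate its examples. They asked how the cost of learning depends on the number and the kinds of distributions available.

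Their motivation was an experimenter who can vary the conditions under which data are collected. Such an experimenter has a few controls, and different kinds of variables respond to them differently. There is no reason for the responses to be exactly $p$ and $1-p$. We therefore allow $d$ types of variables and an arbitrary set $V\subseteq(0,1)^d$ of attainable bias vectors. We call $V$ *revealing* if every non-constant function, with any number of variables of each type, has a variable with non-zero gain under some member of $V$.

One might expect a family to be revealing as soon as every bias can be moved continuously. This is false, and the correct condition is arithmetic. The family $(p,\,3p-1)$ is revealing, while $(p,\,p+\frac12)$ is not. The family $(p,\,2p-\frac{1+\sqrt5}{2})$ is revealing, while $(p,\,2p-\sqrt2)$ is not. We give a criterion that covers every set $V$, and show that a family which fails it leaves statistical query learners with the same $n^{\Omega(r)}$ barrier that they face under the uniform distribution.

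## 2. Summary of results

Let $Z\subseteq\mathbb C^d$ be the set of common zeros of the rational polynomials that vanish on $V$. Call a connected component of $Z$ *anchored* if all its Galois conjugates meet $[0,1]^d$, and it contains an integral point for every non-archimedean absolute value. Section 5 gives the definitions in full.

Our main result, Theorem 8.1, states that **$V$ is revealing if and only if $Z$ has an anchored component**. It makes no regularity assumption on $V$. The theorem also shows that immunity, once possible, is possible to linear order. If $V$ is not revealing, then for every $k$ some non-constant function on $O(k)$ variables is independent of any $k$ of its inputs, under every distribution in $V$.

The criterion is simple in common cases. When $Z$ is irreducible over $\mathbb C$, it says that $Z$ contains a point whose coordinates are algebraic integers. For a hypersurface of this kind, it reduces to a greatest common divisor. For lines of rational slope, it shows that the skewing theorem is not stable: if $|\varepsilon|<1$, the family $(p,\,1-p+\varepsilon)$ is revealing exactly when $\varepsilon$ is zero or transcendental.

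We then consider learning a target with at most $r$ relevant variables out of $n$. If $V$ is revealing and algebraically parametrized, then $2^{O(r)}\log(n/\delta)$ examples suffice to find a relevant variable with probability $1-\delta$ (Theorem 9.1). Suppose instead that $V$ is not revealing, that each type has $\Omega(n)$ variables, and that $r$ lies between a constant and $n^{1/3}$. Then an algorithm making $q$ statistical queries of tolerance $\tau$ needs $q/\tau^2\ge n^{\Omega(r)}$ (Theorem 10.1). This holds even if it adaptively chooses a new member of $V$ for every query.

Throughout, $V$ is fixed and implied constants may depend on it. The learner knows the type of each variable but cannot change it.

## 3. Background and a motivating example

Skewing chooses a preferred value for each variable, called an *orientation*, and weights the data so that each variable takes its preferred value with probability $p$. For a fixed orientation this is the family $\{(p,1-p)\}$, where the type of a variable is its preferred value. A non-zero polynomial in $p$ has finitely many roots, so the skewing theorem says exactly that this family is revealing. A very similar family is not.

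**Example:** Let $V=\{(p,\,p+\frac12):0<p<\frac12\}$. Let $x,x'$ have the first type and $y,y'$ the second. Put $a=\Pr[(x,y)=(0,1)]$ and $b=\Pr[(x,y)=(1,0)]$, so that $a-b=\frac12$. Let $\varphi(x,y,x',y')=1$ exactly when

- $(x,y)=(0,1)$ and $x'=y'$, or
- $(x,y)=(1,0)$ and $x'\ne y'$.

For every $p$,
$$\Pr[\varphi=1]=a(1-a-b)+b(a+b)=a-(a-b)(a+b)=\tfrac12(a-b)=\tfrac14 .$$
Take four copies of $\varphi$ on disjoint blocks, and let $f=1$ when exactly one copy equals 1. Fix all the variables of one block. The probability that $f=1$ becomes either $(\frac34)^3$ or $3\cdot\frac14(\frac34)^2$, and these are equal. So none of the 16 variables of $f$ has gain, for any $p$. □

The general construction has the same two layers. An inner function turns the varying biases into one of finitely many algebraic biases, and an outer function is immune for all of those. The main difficulty is to decide when the inner function exists.

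## 4. Related Work

The closest results are the skewing theorem and the work of Arpe and Mossel (2008), who learn functions of $r$ variables from several well-separated $p$-biased distributions. Arpe and Mossel observe that if the first-order Fourier coefficients vanish for all $p$, then $\Pr[f=1]$ does not depend on $p$. They then evaluate this probability at an endpoint. Our Lemma 1 extends their argument, with a norm computation in place of the endpoint. The converse direction takes up most of this paper.

Other positive results let the biases move independently. Mossel et al. (2003) noted that almost every product distribution gives gain to every relevant variable. Kalai and Teng (2008) and Cornacchia et al. (2025) give efficient algorithms under randomly perturbed distributions. The closure of a diagonal or of a full-dimensional set contains a vertex of the cube, so the obstructions studied here do not arise in these settings.

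On the negative side, Hellerstein et al. show that sequential skewing, which leaves all but one bias at $1/2$, fails on 2-correlation immune functions. They also give a function that is immune for the bias $2/3$. Blanc et al. (2021) defeat greedy learners under smoothed distributions using parities of biased bits, which are approximately unbiased. Our functions have gain exactly zero, even on families in which every bias varies. We know of no earlier characterization of the families for which this can happen.

Our inner function is a kind of Bernoulli factory. Paes Leme and Schneider (2022) characterize multiparameter factories on compact domains. Their factories may use unboundedly many flips and helper coins of known bias, so producing a constant bias is trivial in their model. We have neither resource. Bounded simulation with specially chosen coins was studied by Feldman et al. (1993). Dougherty et al. (2007) and Yingst (2008) study which probabilities can be obtained from finitely many flips of a single coin, including the role of Galois conjugates. Lemma 4 should be regarded as a several-variable counterpart of their results on partition polynomials. The idea of rounding Bernstein coefficients goes back to Kantorovich (1931).

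The outer function uses the pairing trick of von Neumann (1951) and the linear resilient functions of Chor et al. (1985). Section 10 applies the orthogonality argument of Blum et al. (1994) to the set system of Nisan and Wigderson (1994). Statistical queries with a choice of product distribution were studied by Bshouty and Feldman (2002).

## 5. Preliminaries

### 5.1 Notation and terminology

A *family* is a non-empty set $V\subseteq(0,1)^d$. A *typed function* is a function $f:\{0,1\}^n\to\{0,1\}$ together with a type $t(i)\in\{1,\dots,d\}$ for each variable $x_i$. For $v\in V$, let $D_v$ be the product distribution with $\Pr[x_i=1]=v_{t(i)}$. We write $D[p]$ for the distribution in which all biases equal $p$.

A function is *$k$-immune* for a distribution if its output is independent of the joint value of any $k$ or fewer inputs. It is $k$-immune for $V$ if this holds for every $D_v$ with $v\in V$. The family $V$ is *revealing* if every typed function that is 1-immune for $V$ is constant.

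### 5.2 Gain

Let $u=(u_1,\dots,u_d)$ be indeterminates. For a typed function $f$, define the integer polynomials
$$\mu_f(u)=\sum_{x:f(x)=1}\ \prod_i u_{t(i)}^{x_i}(1-u_{t(i)})^{1-x_i},\qquad h_i=\mu_{f_{x_i\leftarrow1}}-\mu_{f_{x_i\leftarrow0}},$$
where $f_{x_i\leftarrow b}$ is $f$ with $x_i$ fixed to $b$. Thus $\mu_f(v)=\Pr_{D_v}[f=1]$. By the chain rule,
$$\frac{\partial\mu_f}{\partial u_j}=\sum_{i:\,t(i)=j}h_i. \tag{1}$$
If $f$ has at most $r$ relevant variables, then $h_i$ has degree at most $r$, and the absolute values of its coefficients sum to at most $3^r$.

The Gini gain of $x_i$ under $D_v$ is
$$2v_{t(i)}(1-v_{t(i)})\,h_i(v)^2 \tag{2}$$
(Hellerstein et al., 2008, Lemma 1). So $f$ is 1-immune for $V$ exactly when every $h_i$ vanishes on $V$. Under any one $D_v$, a sample of size $O(\epsilon^{-2}\log(n/\delta))$ estimates all $n$ gains to within $\epsilon$ with probability $1-\delta$ (Hellerstein et al., 2008, Lemma 5).

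### 5.3 Anchored components

Let $\overline{\mathbb Q}\subset\mathbb C$ be the field of algebraic numbers. The *closure* $Z$ of $V$ is the set of common zeros in $\mathbb C^d$ of all polynomials in $\mathbb Q[u]$ that vanish on $V$. It has finitely many connected components, which we call *components*. We use the following standard facts.

Each component $W$ is defined by polynomials over $\overline{\mathbb Q}$, and its algebraic points are Zariski dense in it. An automorphism $\sigma$ of $\overline{\mathbb Q}$ carries $W$ to a component $\sigma W$, called a *conjugate* of $W$. If a rational polynomial has the constant value $c$ on $W$, then $c$ is algebraic and the polynomial has value $\sigma c$ on $\sigma W$. A union of components that is stable under $\mathrm{Gal}(\overline{\mathbb Q}/K)$ is defined by polynomials over $K$.

A *non-archimedean absolute value* will mean an extension to $\overline{\mathbb Q}$ of the $\ell$-adic absolute value, for some prime $\ell$. A point $w\in\overline{\mathbb Q}^d$ is *integral* for $|\cdot|$ if $|w_j|\le1$ for all $j$. A number is an algebraic integer exactly when it is integral for every such absolute value.

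A component $W$ is *anchored* if both of the following hold.

- **(A1)** Every conjugate of $W$ meets $[0,1]^d$.
- **(A2)** For every non-archimedean absolute value, $W$ contains an integral point.

## 6. Polynomials that are constant on components

Immunity makes $\mu_f$ constant on each component. On an anchored component, that constant can only be 0 or 1.

**Lemma 1** *If the closure of $V$ has an anchored component, then $V$ is revealing.*

**Proof.** Let $W$ be anchored, and let $f$ be 1-immune for $V$. Each $h_i$ vanishes on $V$, and hence on $Z$. By (1), the gradient of $\mu_f$ vanishes on $Z$. The smooth points of an irreducible complex variety form a dense connected manifold. So $\mu_f$ is constant on every irreducible component of $Z$, and therefore on $W$. Call its value there $c$.

Evaluating the integer polynomial $\mu_f$ at the points given by (A2) shows that $c$ is an algebraic integer. Since $\mu_f$ maps $[0,1]^d$ into $[0,1]$, condition (A1) shows that every conjugate of $c$ lies in $[0,1]$. Thus $c(1-c)$ is an algebraic integer whose conjugates all lie in $[0,\frac14]$. Its norm is an integer in $[0,\frac14]$, so $c\in\{0,1\}$.

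Some conjugate of $W$ meets $V$. Otherwise $V$ would lie in the union of the other components, which is defined over $\mathbb Q$ and is smaller than $Z$. Hence $\mu_f(v)\in\{0,1\}$ for some $v\in V$. Since $D_v$ has full support, $f$ is constant. □

For the converse we need a standard fact about lifting points from positive characteristic. We include a proof, using commutative algebra that can be found in Matsumura (1986, Sections 10, 14 and 15). Write $\mathcal O_K$ for the ring of integers of a number field $K$.

**Lemma 2** *Let $W\subseteq\mathbb C^d$ be an algebraic set defined over $K$, and let $B$ be the ring of functions on $W$ given by polynomials in $\mathcal O_K[u]$. Let $|\cdot|$ be a non-archimedean absolute value, and let $\mathfrak p=\{\gamma\in\mathcal O_K:|\gamma|<1\}$. If $\mathfrak pB\ne B$, then $W$ has an integral point for $|\cdot|$.*

**Proof.** Let $\mathfrak m\supseteq\mathfrak pB$ be a maximal ideal, and let $\ell$ be the rational prime in $\mathfrak p$. Since $\ell$ is not a zero divisor in $B$, it extends to a system of parameters $\ell,t_1,\dots,t_e$ of the local ring $B_{\mathfrak m}$. The quotient by $t_1,\dots,t_e$ has dimension one. So there is a prime $\mathfrak q\subset\mathfrak m$, whose localization contains the $t_i$, such that $\mathfrak m/\mathfrak q$ has height one. It does not contain $\ell$.

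In the finitely generated domain $B'=B/\mathfrak q$, the element $\ell$ is neither zero nor a unit. So $B'$ has characteristic zero. By the dimension formula, every maximal ideal of $B'$ has height one more than the transcendence degree of its fraction field. That field is therefore a number field. Embed it in $\overline{\mathbb Q}$ over $K$. The images of the coordinate functions form a point $w\in W$.

Some valuation ring of this number field dominates $B'_{\mathfrak m/\mathfrak q}$. Hence $w$ is integral for an absolute value $|\cdot|'$ that agrees with $|\cdot|$ on $K$. Any two such absolute values are conjugate, so $|x|'=|\sigma x|$ for some $\sigma\in\mathrm{Gal}(\overline{\mathbb Q}/K)$. The point $\sigma w\in W$ is integral for $|\cdot|$. □

**Lemma 3** *If no component of $Z$ is anchored, then there is $a\in\mathbb Z[u]$ that is constant on each component and satisfies $0<a<1$ on $Z\cap[0,1]^d$.*

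**Proof.** Fix a component $W$, and let $K$ be the number field fixed by its stabilizer. The conjugates $\sigma W$ correspond to the embeddings $\sigma:K\to\mathbb C$. Say that a polynomial *represents* $\gamma\in K$ if it equals $\sigma\gamma$ on each $\sigma W$ and vanishes on all other components.

The components are disjoint. By the Nullstellensatz and the Chinese remainder theorem, every $\gamma\in K$ is represented by a polynomial over $\overline{\mathbb Q}$. The Galois conjugates of that polynomial also represent $\gamma$, and their average has rational coefficients.

Let $R$ be the additive group of those $\gamma$ that are represented by integer polynomials. Clearing denominators for an integral basis gives $N\mathcal O_K\subseteq R$ for some integer $N\ge1$. Let $\Sigma$ be the set of embeddings $\sigma$ for which $\sigma W$ meets $[0,1]^d$. These embeddings are real, because a rational polynomial takes real values at real points.

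We claim that $R$ has an element $\gamma\neq0$ with $-1<\sigma\gamma<1$ for all $\sigma\in\Sigma$. There are two cases.

*Case 1: (A1) fails.* Then $\Sigma$ omits some embedding. The required inequalities therefore define a symmetric convex set of infinite volume in $K\otimes\mathbb R$. By Minkowski's theorem, it contains a non-zero point of the lattice $N\mathcal O_K$.

*Case 2: (A2) fails.* By Lemma 2, $\mathfrak pB=B$ for some non-zero prime $\mathfrak p$ of $\mathcal O_K$. Some positive power of $\mathfrak p$ is principal, with generator $\pi$, and then $\pi B=B$. So some $P\in\mathcal O_K[u]$ equals $1/\pi$ on $W$.

For $j\ge1$, replace each coefficient $\beta$ of $P^j$ by an integer polynomial representing $N\beta$. The result is an integer polynomial representing $N\pi^{-j}$. Since $\pi$ is not a unit, these elements have unbounded denominators, and $R$ is not finitely generated. So $R$ is not discrete in $K\otimes\mathbb R$, and it has non-zero elements arbitrarily close to 0. This proves the claim.

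Choose such a $\gamma$ for one component in each Galois orbit, and add the integer polynomials that represent them. The sum is a non-zero constant on each component, and its values on $Z\cap[0,1]^d$ lie in $(-1,1)$. Let $a$ be its square. □

## 7. Two constructions of Boolean functions

### 7.1 The inner function

The polynomial of Lemma 3 need not be the acceptance probability of a Boolean function. We now correct it without changing its values on $Z$.

**Lemma 4** *Let $g,a\in\mathbb Z[u]$, and let $X=\{v\in[0,1]^d:g(v)=0\}$. Suppose that $0<a<1$ on $X$. Suppose also that, at each vertex $z\in\{0,1\}^d$, the integer $g(z)$ is positive and divides $a(z)$. Then there is a typed function $\varphi$ with $\mu_\varphi=a$ on $X$.*

**Proof.** Choose $\eta\in(0,\frac12)$ with $\eta<a<1-\eta$ on the compact set $X$. Let $\tilde a$ be $a$ truncated to the range $[\eta,1-\eta]$. The function $(\tilde a-a)/g$, defined to be 0 on $X$, vanishes near $X$ and is continuous on the cube. Approximate it uniformly by a real polynomial $h$, closely enough that
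$$b:=a+gh\quad\text{satisfies}\quad \eta/2\le b\le1-\eta/2\ \text{ on }[0,1]^d .$$

For a polynomial $P$ of degree at most $N$ in each variable, write
$$P=\sum_{j\in\{0,\dots,N\}^d}P_N[j]\prod_{i=1}^d u_i^{j_i}(1-u_i)^{N-j_i},\qquad\text{and put}\quad \binom Nj=\prod_{i=1}^d\binom N{j_i}.$$
The $P_N[j]$ are all integers if and only if $P\in\mathbb Z[u]$. At a *corner* $j=Nz$, with $z\in\{0,1\}^d$, we have $P_N[j]=P(z)$.

For a monomial $P=u^\alpha$, the ratio $P_N[j]/\binom Nj$ equals $\prod_i\binom{j_i}{\alpha_i}/\binom N{\alpha_i}$. This is $P(j/N)+O(1/N)$, uniformly in $j$. By linearity, for all large $N$ and all $j$,
$$\frac\eta4\binom Nj\le b_N[j]\le\Big(1-\frac\eta4\Big)\binom Nj. \tag{3}$$

Let $D=\deg g$ and $\Gamma=\sum_j|g_D[j]|$. Take $N\ge D+\deg h$ so large that (3) holds and $\eta N/4\ge\Gamma$. Round every coefficient $h_{N-D}[j]$ down to an integer, obtaining $h^*\in\mathbb Z[u]$. Put $b^*=a+gh^*$.

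The product of a basis polynomial of degree $D$ and one of degree $N-D$ is a basis polynomial of degree $N$. Hence $|b^*_N[j]-b_N[j]|\le\Gamma$. If $j$ is not a corner, then $\binom Nj\ge N$, and (3) gives
$$0\le b^*_N[j]\le\binom Nj. \tag{4}$$

At a vertex $z$,
$$h(z)=-\frac{a(z)}{g(z)}+\frac{b(z)}{g(z)}.$$
The first term is an integer and the second lies in $(0,1)$. So $h^*(z)=-a(z)/g(z)$ and $b^*(z)=0$. Thus (4) holds at the corners as well.

Take $N$ variables of each type. There are $\binom Nj$ assignments that have $j_i$ ones among the variables of type $i$, for each $i$. Let $\varphi$ accept exactly $b^*_N[j]$ of them. Then $\mu_\varphi=b^*$, which equals $a$ on $X$. □

### 7.2 The outer function

We need a function that is immune to linear order for finitely many algebraic biases at once. We will prescribe the derivative of its acceptance probability. The next lemma ensures that integrating this derivative produces no negative probabilities.

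**Lemma 5** *Let $Q(z)=\sum_{l=0}^Dq_lz^l\in\mathbb Z[z]$, with $q_0,q_1\ge1$. There is $\rho\in(0,1)$ with the following property. Let $k\ge1$, write $Q^k=\sum_ic_iz^i$, and let $\rho_0=1$ and $0<\rho_i\le\rho^i$. Then $\sum_{i=0}^jc_i\rho_i>0$ for $0\le j\le Dk$.*

**Proof.** Put $H=\sum_l|q_l|$, $\Lambda=8DH$ and $\eta=1/(4H\Lambda)$. Comparing coefficients in $Q\cdot(Q^k)'=kQ'\cdot Q^k$ gives
$$iq_0c_i=\sum_{l=1}^D\big((k+1)l-i\big)q_lc_{i-l},$$
where coefficients with negative index are zero.

We have $c_0\ge1$. We show by induction that $c_i\ge\Lambda c_{i-1}>0$ for $1\le i\le\eta k$. The term $l=1$ is at least $kc_{i-1}/2$. For $l\ge2$, the inductive hypothesis gives $0\le c_{i-l}\le c_{i-1}/\Lambda$. Those terms therefore total at most $2kDHc_{i-1}/\Lambda=kc_{i-1}/4$ in absolute value. So $iq_0c_i\ge kc_{i-1}/4$. Since $iq_0\le k/(4\Lambda)$, the induction goes through.

Let $\rho=(2H)^{-1/\eta}$. In the sum of the lemma, the first term is at least 1, and all terms with $i\le\eta k$ are positive. The remaining terms total at most $H^k\rho^{\eta k}\le\frac12$ in absolute value. □

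**Lemma 6** *Let $P\subset(0,1)$ be a finite non-empty set of algebraic numbers. There is a constant $C$ such that, for every $k\ge1$, some non-constant Boolean function on at most $Ck$ variables is $k$-immune for every $D[p]$ with $p\in P$.*

**Proof.** Group the inputs into pairs, and call a pair *mixed* if its two bits differ. Under $D[p]$, a pair is mixed with probability $\theta_p=2p(1-p)$. Given that it is mixed, its first bit is uniform.

*Parameters.* Choose $Q\in\mathbb Z[z]$ with $Q(0)\ge1$ that vanishes at $\theta_p/(1-\theta_p)$ for every $p\in P$. After multiplying by $1+Mz$ for a large integer $M$, we may assume that its linear coefficient is positive too. Let $D,H,\rho$ and $c_i$ be as in Lemma 5 and its proof.

Fix an integer $A\ge2+2/\rho$. Then fix a positive multiple $B$ of 8 with $3eHAB<2^{B/4}$. Neither depends on $k$. Put
$$m=Dk,\qquad s=Bm,\qquad N=As,\qquad L=s/4 .$$
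Our function will have $N+1=O(k)$ pairs of inputs.

*Integer weights.* Let $\lambda=\mathrm{lcm}(1,\dots,m)$. Then $\lambda\le3^m$ (Hanson, 1972). Every $\binom mi$ divides $\lambda$, because each prime power dividing $\binom mi$ is at most $m$. Put $\kappa=\lambda\,N!/(s!\,m!\,(N-s-m)!)$. For $0\le i\le m$, define
$$y_i=\frac{\kappa\,c_i}{\binom N{s+i}}=c_i\,\frac{\lambda}{\binom mi}\binom{s+i}{i}\binom{N-s-i}{m-i}.$$
The second expression shows that $y_i$ is an integer. Its last two factors have product at most $\binom Nm$, so
$$\sum_i|y_i|\le H^k3^m\binom Nm\le(3eHAB)^m<2^L .$$

For $0\le j\le N+1$, let $w(j)=\sum_{i:\,s+i<j}y_i$. For $s\le j<s+m$ we have
$$\binom Nj\Big/\binom N{j+1}=\frac{j+1}{N-j}\le\frac{2s}{N-2s}\le\rho .$$
So Lemma 5 applies with $\rho_i=\binom Ns/\binom N{s+i}$. We conclude that $w(j)=0$ for $j\le s$, and $0<w(j)<2^L$ for $j>s$.

*The mean weight.* Let $S_n$ denote a binomial random variable with parameters $n$ and $\theta$, and let $\Delta$ be the forward difference operator. Put $\psi(\theta)=E[w(S_{N+1})]$. Differentiating gives
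$$\psi^{(i)}(\theta)=\frac{(N+1)!}{(N+1-i)!}\,E\big[\Delta^iw(S_{N+1-i})\big]. \tag{5}$$
For $i=1$, the definition of the $y_i$ turns this into
$$\psi'(\theta)=(N+1)\,\kappa\,\theta^s(1-\theta)^{N-s}\,Q\Big(\frac\theta{1-\theta}\Big)^k .$$

Now fix $\theta=\theta_p$ with $p\in P$. Then $\psi^{(i)}(\theta)=0$ for $1\le i\le k$. Define $\omega(j)=E[w(j+S_{N+1-k})]$ for $0\le j\le k$. By (5),
$$E\big[\Delta^i\omega(S_{k-i})\big]=0\qquad(1\le i\le k).$$
The case $i=k$ says that $\Delta^k\omega=0$. If $\Delta^{i+1}\omega=0$ for some $i\ge1$, then $\Delta^i\omega$ is a constant with mean zero, and so it vanishes too. By downward induction $\Delta\omega=0$. Thus $\omega$ is constant.

*The function.* There is an $L\times s$ matrix $T$ over $\mathbb F_2$ in which every non-trivial combination of rows has weight greater than $k$. Indeed $k\le s/8$, so a random matrix fails with probability at most
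$$2^{L-s}\sum_{i\le s/8}\binom si\le2^{(0.25-1+0.55)s}<1 .$$
Such a matrix keeps rank $L$ when any $k$ columns are deleted.

Define $F$ as follows. Let $j$ be the number of mixed pairs. If $j\le s$, output 0. Otherwise, form a vector from the first bits of the first $s$ mixed pairs, apply $T$, and read the result as an integer in $[0,2^L)$. Output 1 if this integer is less than $w(j)$. The function $F$ is non-constant, since $w(s+1)>0$.

Condition on the values of any $k$ pairs, and suppose that $j_0$ of them are mixed. Condition further on which of the other pairs are mixed, and let $j$ be the total number of mixed pairs. If $j>s$, at most $k$ of the bits given to $T$ are fixed, and the others are independent and uniform. So the output of $T$ is uniform, and $F=1$ with probability $w(j)/2^L$. This formula also holds for $j\le s$.

Averaging over which of the other pairs are mixed gives the probability $\omega(j_0)/2^L$. This does not depend on $j_0$. Hence $F$ is independent of any $k$ pairs, and so of any $k$ inputs. □

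## 8. Revealing families

### 8.1 The characterization

We can now prove the main theorem.

**Theorem 8.1** *For every non-empty $V\subseteq(0,1)^d$, the following are equivalent.*

1. *$V$ is not revealing.*
2. *No component of the closure of $V$ is anchored.*
3. *There is a non-constant typed function $\varphi$ such that $\mu_\varphi(V)$ is a finite set of algebraic numbers.*
4. *There is a constant $C$ such that, for every $k\ge1$, some non-constant typed function on at most $Ck$ variables is $k$-immune for $V$.*

**Proof.** Lemma 1 shows that 1 implies 2. Taking $k=1$ shows that 4 implies 1.

Assume 2. A component containing a vertex of the cube would be its own only conjugate, and would be anchored. So $Z$ contains no vertex. Choose finitely many integer polynomials that define $Z$, and let $g$ be the sum of their squares. Then $g$ is positive at every vertex, and its zero set in the cube is $X=Z\cap[0,1]^d$.

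Let $M$ be the product of the values of $g$ at the vertices, and let $a$ be given by Lemma 3. For large $j$ we have $0<Ma^j<1$ on $X$. Apply Lemma 4 to $g$ and $Ma^j$. It gives a function $\varphi$ with $\mu_\varphi=Ma^j$ on $X\supseteq V$. These values are algebraic, finite in number, and strictly between 0 and 1. This proves 3.

Assume 3. The set $P=\mu_\varphi(V)$ lies in $(0,1)$, because $\varphi$ is non-constant and every $D_v$ has full support. Let $F$ be the function given by Lemma 6 for $P$ and $k$. Form $f$ by substituting copies of $\varphi$, on disjoint blocks of variables, for the inputs of $F$. Then $f$ is non-constant and has $O(k)$ variables.

Under $D_v$, the outputs of the blocks are distributed as $D[p]$, where $p=\mu_\varphi(v)\in P$. Conditioning on all the variables in $k$ blocks fixes $k$ inputs of $F$ and leaves the distribution of the others unchanged. It therefore does not change $\Pr[f=1]$. Any $k$ variables lie in at most $k$ blocks, so 4 holds. □

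### 8.2 Applying the criterion

The local–global principle of Rumely (1986) states that an irreducible affine variety over $\overline{\mathbb Q}$ has a point with algebraic integer coordinates if it has an integral point for every non-archimedean absolute value. We use it only in part (a) below.

**Corollary 8.2** *Suppose the closure $Z$ of $V$ is irreducible over $\mathbb C$.*

*(a) $V$ is revealing if and only if $Z$ contains a point whose coordinates are algebraic integers.*

*(b) Suppose also that $Z$ is the zero set of a polynomial $P\in\mathbb Z[u]$ whose coefficients have no common prime factor. Then $V$ is revealing if and only if the coefficients of the non-constant terms of $P$ have no common prime factor.*

**Proof.** The only component is $Z$, and it satisfies (A1) because it contains $V$. Part (a) follows from Theorem 8.1 and Rumely's theorem.

For (b), fix an absolute value extending the $\ell$-adic one. If $\ell$ divides every non-constant coefficient, then $|P(w)|=1$ at every integral point $w$. So $Z$ has no integral point.

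Otherwise $P$ modulo $\ell$ involves some variable, say $u_1$. The residue field is infinite, so we can give $u_2,\dots,u_d$ integral values for which the coefficient of some positive power of $u_1$ has absolute value 1. The resulting polynomial in $u_1$ has an integral root. For if all its roots had absolute value greater than 1, its constant term would be strictly larger than every other coefficient. □

For example, any arc of the circle $u_1^2+u_2^2=1$ inside the open square is revealing. No arc of the hyperbola $4u_1u_2=1$ is. Condition (A1) comes into play for lines with an irrational offset.

**Corollary 8.3** *Let $\alpha,\beta$ be coprime integers, and let $J$ be the image of $[0,1]^2$ under $\alpha u_1+\beta u_2$. Let $V\subseteq(0,1)^2$ be an infinite subset of the line $\alpha u_1+\beta u_2=\gamma$. Then $V$ is revealing if and only if $\gamma$ is transcendental, or is an algebraic integer whose conjugates all lie in $J$.*

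**Proof.** A polynomial that vanishes on $V$ vanishes on the whole line. Make a rational change of coordinates in which $\alpha u_1+\beta u_2$ is the first coordinate. A rational polynomial then vanishes on the line exactly when its coefficients, as a polynomial in the second coordinate, all vanish at $\gamma$.

If $\gamma$ is transcendental, it follows that $Z=\mathbb C^2$, which is anchored. If $\gamma$ is algebraic, the components are the parallel lines $\alpha u_1+\beta u_2=\sigma\gamma$. Such a line meets the square exactly when $\sigma\gamma\in J$. Since $\alpha$ and $\beta$ are coprime, it has an integral point for $|\cdot|$ exactly when $|\sigma\gamma|\le1$. □

**Example:** Consider the family $(p,\,1-p+\varepsilon)$, where $|\varepsilon|<1$ and $p$ takes all values that keep both biases in $(0,1)$. Here $\gamma=1+\varepsilon$ and $J=[0,2]$. If $\varepsilon$ is an algebraic integer whose conjugates all lie in $[-1,1]$, then its norm has absolute value less than 1, and so $\varepsilon=0$. Thus the skewing theorem fails for every non-zero algebraic $\varepsilon$, however small. □

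**Example:** Consider the family $(p,\,2p-\gamma)$, where $\gamma\in(-1,2)$ is algebraic. Here $J=[-1,2]$. By Kronecker's theorem, an algebraic integer whose conjugates all lie in $[-2,2]$ has as its conjugates the numbers $2\cos(2\pi j/m)$ with $\gcd(j,m)=1$, for some $m$. These all lie in $J$ exactly when no such $j$ lies in $(m/3,\,m/2]$.

This excludes $m=2$. For other $m$, the largest $j\le m/2$ coprime to $m$ is $(m-1)/2$, $m/2-1$ or $m/2-2$, according as $m$ is odd, divisible by 4, or neither. This leaves $m\in\{1,3,4,6,10\}$, and the first two give the endpoints of $J$. So exactly four algebraic offsets give a revealing family: $\gamma=0$, $\gamma=1$ and $\gamma=(1\pm\sqrt5)/2$. □

## 9. Exploiting a revealing family

A non-zero gain is useful only if it is large enough to estimate. We show that this is automatic when the family is described by algebraic functions.

A *patch* of dimension $\nu\ge0$ is a map $\xi:(0,1)^\nu\to(0,1)^d$ whose coordinates are real analytic and algebraic over $\mathbb Q(y_1,\dots,y_\nu)$. A family is *algebraically parametrized* if it is the union of the images of finitely many patches. This includes every family defined by finitely many polynomial equations and inequalities over $\mathbb Q$ (see Bochnak et al., 1998, Section 2.9). The learner requests a distribution by naming a patch and a parameter $y$.

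**Lemma 7** *Let $V$ be algebraically parametrized by patches of dimension at most $\nu$. There are sets $V_r\subseteq V$ of size $O(r^\nu)$, all contained in one compact subset of $(0,1)^d$, with the following property. Let $h\in\mathbb Z[u]$ have degree at most $r$, and coefficients whose absolute values sum to at most $3^r$. If $h$ does not vanish identically on $V$, then $|h(v)|\ge2^{-O(r)}$ for some $v\in V_r$.*

**Proof.** It suffices to treat a single patch $\xi$, of dimension $\nu$, with $h(\xi)\not\equiv0$. The analytic functions on $(0,1)^\nu$ form a domain. Inside its fraction field, $\mathbb Q(y)(\xi_1,\dots,\xi_d)$ is a finite extension of $\mathbb Q(y)$. Choose a basis of monomials in the $\xi_j$, beginning with 1, and write it as a column vector $b$.

Then $\xi_jb=M_jb$ for commuting matrices $M_j$ over $\mathbb Q(y)$. Choose a non-zero $E\in\mathbb Z[y]$ such that every $EM_j$ has entries in $\mathbb Z[y]$. None of these choices depends on $h$ or $r$.

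Put $A=E^rh(M_1,\dots,M_d)$. Its entries are integer polynomials of degree $O(r)$, and are bounded by $2^{O(r)}$ on $[0,1]^\nu$. Its determinant is the field norm of the non-zero element $E^rh(\xi)$. So $\det A$ is a non-zero integer polynomial of degree at most $R=cr$, where $c\ge1$ is an integer depending only on $\xi$.

For each $y$, the non-zero vector $b(y)$ is an eigenvector of $A(y)$ with eigenvalue $E(y)^rh(\xi(y))$. The matrix has constant size, and its other eigenvalues are at most $2^{O(r)}$ in absolute value. Hence
$$|\det A(y)|\le2^{O(r)}\,|h(\xi(y))|. \tag{6}$$

Let $Y$ be the grid of step $1/(3R)$ in $[\frac13,\frac23]^\nu$, and let $V_r=\xi(Y)$. Let $y^\alpha$ be a monomial of largest total degree in $\det A$. The mixed finite difference of $\det A$ of order $\alpha$ on this grid equals the coefficient of $y^\alpha$, a non-zero integer, multiplied by
$$\prod_j\frac{\alpha_j!}{(3R)^{\alpha_j}}\ \ge\ e^{-3R\nu}.$$
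The same difference is at most $2^R\max_Y|\det A|$ in absolute value. Thus $\max_Y|\det A|\ge2^{-O(r)}$, and the lemma follows from (6). □

The algorithm draws a sample from $D_v$ for each $v\in V_r$. It outputs every variable whose gain on one of these samples exceeds a threshold.

**Theorem 9.1** *Let $V$ be an algebraically parametrized family whose closure has an anchored component. Given $r$, for any non-constant typed function with at most $r$ relevant variables out of $n$, the algorithm outputs a non-empty set of relevant variables with probability at least $1-\delta$. It uses $2^{O(r)}\log(n/\delta)$ examples, and time polynomial in $n$, $2^r$ and $\log(1/\delta)$.*

**Proof.** By Lemma 1, some $h_i$ does not vanish identically on $V$. By Lemma 7 and (2), $x_i$ has gain at least $\theta=C^{-r}$ under some $v\in V_r$, where $C$ depends only on $V$. Irrelevant variables have gain zero under every $D_v$.

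Estimate all gains to within $\theta/3$, allowing failure probability $\delta/|V_r|$ for each $v$, and use the threshold $\theta/2$. The sample bound follows from Section 5.2. □

## 10. On the limitations of all other families

When $V$ is not revealing, gain alone cannot always find a relevant variable. We now show that other statistics of the data do not help much.

A *statistical query over $V$* consists of a point $v\in V$ and a function $\chi:\{0,1\}^n\times\{0,1\}\to[-1,1]$. A *valid answer* with tolerance $\tau$ is any number within $\tau$ of $E_{D_v}[\chi(x,f(x))]$. Both $v$ and $\chi$ may depend on earlier answers and on the algorithm's random choices.

**Theorem 10.1** *Let $V$ be any family whose closure has no anchored component, and let $C$ be the constant in Theorem 8.1. Let $r\ge C$, and suppose there are at least $n_0\ge2r^2$ variables of each type. Consider any algorithm that makes at most $q$ statistical queries over $V$ with tolerance $\tau$. There are a non-constant target with at most $r$ relevant variables, and a rule for giving valid answers, for which the algorithm outputs a relevant variable with probability at most*
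$$\frac{2r}{n_0}+\frac q{\tau^2}\Big(\frac{2r}{n_0}\Big)^{r/C}.$$

**Proof.** Let $k=\lfloor r/C\rfloor$, and let $f$ be a non-constant function that is $k$-immune for $V$. Add irrelevant variables so that it has exactly $r$ inputs. Since $f$ is non-constant, $k<r$.

Choose a prime $\ell$ with $n_0/(2r)\le\ell\le n_0/r$. Then $\ell\ge r$. Form $r$ disjoint columns of $\ell$ variables each, indexed by $\mathbb F_\ell$, where column $i$ has the type of the $i$th input of $f$. For each polynomial $P$ over $\mathbb F_\ell$ of degree at most $k$, let $f_P$ be $f$ with its $i$th input taken from position $P(i)$ of column $i$. There are $\ell^{k+1}$ such polynomials. Two of the resulting targets share at most $k$ inputs, and each variable is an input to at most a $1/\ell$ fraction of them.

Fix $v\in V$. Under $D_v$, all the targets have the same mean $\mu=\mu_f(v)$. Conditioned on their shared inputs, two distinct targets are independent, and by immunity each still has mean $\mu$. So the functions $f_P-\mu$ are pairwise orthogonal in $L^2(D_v)$, with squared norm $\mu(1-\mu)\le\frac14$.

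Given a query $(v,\chi)$, put $\zeta(x)=\chi(x,1)-\chi(x,0)$. Call $E[\chi(x,0)]+\mu E[\zeta]$ the *default answer*. It does not depend on $P$, and it differs from the true value for $f_P$ by $E[\zeta\cdot(f_P-\mu)]$. By Bessel's inequality,
$$\sum_PE[\zeta\cdot(f_P-\mu)]^2\le\tfrac14E[\zeta^2]\le1 .$$
So the default answer is valid for all but at most $1/\tau^2$ choices of $P$. Let the oracle give the default answer when it is valid, and the true value otherwise.

Fix the algorithm's random choices, and follow its run on default answers. For all but at most $q/\tau^2$ choices of $P$, this is the actual run. The variable output in this run is relevant for at most a $1/\ell$ fraction of the targets. Hence, for uniformly random $P$, the success probability is at most
$$\frac1\ell+\frac q{\tau^2\,\ell^{k+1}} .$$
Averaging over the algorithm's choices, the same bound holds for some fixed $P$. The theorem follows, since $\ell\ge n_0/(2r)$ and $k+1>r/C$. □

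For a concrete case, take $r=\lceil\log_2 n\rceil$, and give half the variables each of two types. With biases $(p,\,1-p)$, a relevant variable can be found in polynomial time by estimating gains. With biases $(p,\,1.001-p)$, a statistical query algorithm that succeeds with probability $1/2$ needs $q/\tau^2\ge n^{\Omega(\log n)}$, however many values of $p$ it uses and however it chooses them.

## 11. Conclusions and Open Questions

For families with finitely many types of variables, we have found the exact scope of the skewing theorem. It holds when arithmetic forces the acceptance probability of an immune function to be 0 or 1. In every other case there are functions whose order of immunity is linear in their number of variables. For algebraically parametrized families, the same criterion separates polynomial from superpolynomial statistical query complexity at $r=\log n$, provided each type has a constant fraction of the variables.

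We have not estimated how the constant in Theorem 8.1 depends on $V$. It would be useful to know the size of the smallest immune function for $(p,\,1-p+1/b)$ as the integer $b$ grows, since this measures how much the instability matters in practice.

Theorem 10.1 concerns statistical queries only. We leave open whether standard hardness assumptions give a similar bound for unrestricted algorithms over every non-revealing family. We also leave open the case in which the number of types grows with $n$, as it does when skewing uses a growing number of orientations.
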